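\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\newtheorem{ass}[defi]{Assumption}
\newtheorem{problem}[defi]{Problem}
\newtheorem{alg}[defi]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xss}{x_{\rm ss}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}

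\title{Non-overshooting tracking for quadratically stabilisable switched linear systems using slow-mode assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study set-point tracking by mode-dependent static state feedback under arbitrary switching, for any number of linear subsystems, inputs and outputs.
Suppose that the system is quadratically stabilisable and that its subsystems share a steady state for the reference.
We show that overshoot can then be avoided from a neighbourhood of any common steady state at which no error component is zero.
Both conditions are necessary for a quadratically stable design.
The common eigenvectors and the dimension condition of earlier results are not needed.
More generally, the feedback can be tuned to any compact set of initial deviations with nonzero errors in a subspace determined by linear matrix inequalities, possibly at the price of slow convergence.
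Under a rank condition this subspace is the whole state space.
For right-invertible subsystems we also characterise globally monotonic tracking with quadratic stability.
An example shows that quadratic stabilisability cannot be weakened to stabilisability.
\end{abstract}

\section{Introduction}
Switched linear systems describe plants whose dynamics change abruptly, such as power converters, vehicles and fault-tolerant control loops.
Their stability under arbitrary switching has a mature theory \cite{Lib03}, and common quadratic Lyapunov functions are its main design tool \cite{BEFB94}.
Much less is known about the shape of their transients.
This paper asks when a step reference can be tracked without overshoot, whatever the switching signal does.

For linear time-invariant (LTI) plants, overshoot has been removed by dynamic compensators \cite{DarB03}, by eigenstructure assignment \cite{SchN10,Sch19} and, for integrator chains and strict-feedback systems, by backstepping \cite{KrsB06,PolK22}.
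Globally monotonic tracking is characterised in \cite{NTSF16}.
Invariant ellipsoidal cones give a sufficient test and a design heuristic in \cite{GruR19}.

For arbitrary switching, the designs known to us rest on feedback rectification, which gives all closed-loop subsystems the same eigenvectors \cite{HGWTR23}.
Recent data-driven versions are \cite{SGHW26,GSHW26}.
Rectification yields monotonic tracking in \cite{HSWR24}.
The closest earlier result is the main theorem of Wulff, Honecker, Schmid and Reger \cite{WHSR24}.
It treats two subsystems with $n$ states, $m$ inputs and $p$ outputs, where $n+p<2m$.
It requires a common steady state and an assignable common eigenbasis in which every eigenvector is visible in at most one output and every output sees at most three eigenvectors.
Overshoot is then excluded for a cone of initial deviations determined by this basis.

This contribution replaces all of those structural requirements, apart from the common steady state, by quadratic stabilisability, which they imply.
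Our main result is Theorem~\ref{thm:main}.
It holds for any number of subsystems and any dimensions, and it gives a necessary and sufficient condition for a quadratically stable non-overshooting step response (Corollary~\ref{cor:iff}).
It also lets the designer prescribe the initial states: any compact set of deviations with nonzero errors in a computable subspace $\cE+\cN$ is admissible.
This subspace is $\R^n$ for almost all systems with the dimensions considered in \cite{WHSR24}.
It is also $\R^n$ for single-input switched integrator chains with positive gains, where in general no stabilising feedback assigns even one common eigenvector.

Three further results delimit the theorem.
If every reference has a common steady state, then no design with commuting closed-loop matrices and uniformly bounded error amplification serves a larger subspace (Theorem~\ref{thm:max}).
For right-invertible subsystems, one linear matrix inequality (LMI) decides whether a single quadratically stabilising feedback serves all initial states (Theorem~\ref{thm:mono}).
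Finally, the theorem is false for systems that are merely stabilisable (Proposition~\ref{prop:counter}).

Several ideas are borrowed.
Letting a slow real mode dominate the error is familiar from the LTI case \cite{SchN10,Sch19}.
Moving a Lyapunov level set along the steady states is the principle behind tracking domains of attraction \cite{BlaM00}.
The subspace $\cN$ is a switched, quadratic relative of the almost invariant subspaces of Willems \cite{Wil81}.
The new step is a static feedback that creates slow modes common to all subsystems and keeps a given Lyapunov function.

Section~\ref{sec:problem} states the problems.
Section~\ref{sec:slow} constructs the feedback, and Section~\ref{sec:null} studies $\cN$.
Section~\ref{sec:main} contains the main results and a design algorithm, and Section~\ref{sec:ex} gives three examples.
Auxiliary lemmas are proved in the Appendix.

\section{Problem Definition}\label{sec:problem}

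\subsection{Switched linear system}
Let $\mathcal I=\{1,\dots,N\}$ and consider
\begin{equation}\label{eq:sys}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=Cx,\qquad x(0)=x_0\in\R^n .
\end{equation}
Each $B_q\in\R^{n\times m}$ has full column rank.
The matrix $C\in\R^{p\times n}$, $p<n$, has full row rank and rows $c_1,\dots,c_p$.
A switching signal $\sigma:[0,\infty)\to\mathcal I$ is any piecewise constant function with finitely many jumps on bounded intervals.
The controller knows its current value but cannot influence it.
We write $|\cdot|$ for the Euclidean norm and $\one$ for a vector of ones.

\subsection{Stabilising state feedback}
For gains $F_q$ put $M_q=A_q+B_qF_q$.
The closed loop $\dot\xi=M_\sigma\xi$ is \emph{GUAS} if it is globally asymptotically stable, uniformly in $\sigma$.
It is \emph{quadratically stable} if $M_q^\top P+PM_q\prec0$ for some $P\succ0$ and all $q$; this implies GUAS.
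Choose $L_q$ of full row rank with $\ker L_q=\im B_q$, and define
\[
\cL_q(X)=L_q\,(A_qX+XA_q^\top)\,L_q^\top .
\]
Conditions on empty matrices are void.
We use the following consequence of Finsler's lemma \cite[Chapter~7]{BEFB94}.

\begin{lemma}\label{lem:finsler}
Let $X\succ0$.
There is a gain $K_q$ for which $X^{-1}$ is a strict Lyapunov matrix of $A_q+B_qK_q$ if and only if $\cL_q(X)\prec0$.
One may then take $K_q=-\rho B_q^\top X^{-1}$ with $\rho$ large.
\end{lemma}

Quadratic stabilisability is therefore the following property.

\begin{ass}\label{ass:q}
There is $X\succ0$ with $\cL_q(X)\prec0$ for all $q\in\mathcal I$.
\end{ass}

\subsection{Common steady states and set-point tracking}
The common steady states form the subspace
\[
\cE=\{x\in\R^n: A_qx\in\im B_q\text{ for all }q\in\mathcal I\}.
\]
As in \cite{WHSR24}, tracking $r\in\R^p$ means stabilising a common equilibrium $\xss$ with $C\xss=r$.
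This is possible only if $r\in C\cE$.
Given such an $\xss\in\cE$, let $A_q\xss+B_qu_{q,\rm ss}=0$ and apply
\begin{equation}\label{eq:law}
u=F_\sigma x+G_\sigma,\qquad G_q=u_{q,\rm ss}-F_q\xss .
\end{equation}
The deviation $\xi=x-\xss$ and the error $e=r-y$ then satisfy
\begin{equation}\label{eq:cl}
\dot\xi=M_\sigma\xi,\qquad e=-C\xi .
\end{equation}

\begin{problem}[Non-overshooting tracking]\label{prob:no}
Find a law \eqref{eq:law} and a set $\mathcal X_0\subset\R^n$ such that \eqref{eq:cl} is GUAS and, for all $x_0\in\mathcal X_0$ and all $\sigma$, each $e_k$ has constant sign on $(0,\infty)$.
\end{problem}

\begin{problem}[Globally monotonic tracking]\label{prob:mono}
Find a law \eqref{eq:law} such that \eqref{eq:cl} is GUAS and, for all $x_0\in\R^n$ and all $\sigma$, each $e_k$ is monotonic.
\end{problem}

\section{Slow-mode assignment for switched linear systems}\label{sec:slow}
Fix $X$ as in Assumption~\ref{ass:q}.
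Put $\langle a,b\rangle=a^\top X^{-1}b$, with norm $\|\cdot\|$.
By Lemma~\ref{lem:finsler} there are $K_q$ and $\gamma>0$ such that $\bar A_q=A_q+B_qK_q$ satisfies
\begin{equation}\label{eq:diss}
\langle x,\bar A_qx\rangle\le-\gamma\|x\|^2\qquad(x\in\R^n,\ q\in\mathcal I).
\end{equation}
Let the columns of $V$ be a basis of $\cE$ that is orthonormal for this inner product, and put $V^\dagger=V^\top X^{-1}$.
Every state splits orthogonally as
\[
\xi=\eta+z,\qquad \eta=VV^\dagger\xi\in\cE .
\]
By the definition of $\cE$ there are matrices $U_q$ with $\bar A_qV=B_qU_q$.
By \eqref{eq:diss} the matrices $V^\dagger\bar A_qV$ are invertible.
For $0<\nu<\gamma$ define
\begin{equation}\label{eq:F}
F_q=K_q-U_q\,(V^\dagger\bar A_qV)^{-1}V^\dagger(\bar A_q+\nu I)
\end{equation}
and
\[
\beta=\frac{\nu}{2\sqrt{\gamma(\gamma-\nu)}},\qquad h(\xi)=\max\{\|z\|,\ \beta\|\eta\|\}.
\]

\begin{prop}\label{prop:slow}
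With the gains \eqref{eq:F}, the closed loop \eqref{eq:cl} is quadratically stable with $P=X^{-1}$.
For every switching signal and all $t\ge0$,
\begin{equation}\label{eq:slow}
\eta(t)=\ee^{-\nu t}\eta(0),\qquad \|z(t)\|\le\ee^{-\nu t}\,h(\xi(0)).
\end{equation}
\end{prop}

\begin{proof}
Let subsystem $q$ be active and put $w=(V^\dagger\bar A_qV)^{-1}V^\dagger(\bar A_q+\nu I)\xi$.
Then $\dot\xi=\bar A_q(\xi-Vw)$.
Hence $V^\dagger\dot\xi=-\nu V^\dagger\xi$, that is, $\dot\eta=-\nu\eta$.

Write $\xi-Vw=a+z$ with $a=\eta-Vw\in\cE$.
Both $z$ and $\dot z$ are orthogonal to $\cE$.
Applying \eqref{eq:diss} to $a+z$ gives
\[
-\nu\langle a,\eta\rangle+\langle z,\dot z\rangle\le-\gamma\|a\|^2-\gamma\|z\|^2 .
\]
Since $\nu\langle a,\eta\rangle-\gamma\|a\|^2\le\nu^2\|\eta\|^2/(4\gamma)$, we obtain
\begin{equation}\label{eq:z}
\langle z,\dot z\rangle\le-\gamma\|z\|^2+\frac{\nu^2}{4\gamma}\|\eta\|^2 ,
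\end{equation}
and the right-hand side does not depend on $q$.
In particular $\langle\xi,M_q\xi\rangle\le-\gamma\|z\|^2-\frac34\nu\|\eta\|^2$, which proves quadratic stability.
By \eqref{eq:z}, the function $g(t)=\ee^{2\nu t}\|z(t)\|^2$ satisfies
\[
\dot g\le-2(\gamma-\nu)\big(g-\beta^2\|\eta(0)\|^2\big)
\]
between switching instants.
It is continuous, so $g(t)\le\max\{g(0),\beta^2\|\eta(0)\|^2\}$.
\end{proof}

\begin{remark}
The feedback steers towards the moving steady state $Vw$.
The subspace $\ker V^\dagger$ becomes invariant for all subsystems, and the dynamics on it are Schur complements of the matrices $\bar A_q$.
These complements inherit \eqref{eq:diss}, but they need not commute or share an eigenvector.
\end{remark}

\section{Almost output-nulling directions}\label{sec:null}
We next determine the directions in which the ellipsoid given by $X$ can be long while it stays thin in the output directions.

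\begin{defi}\label{def:N}
Let $\mathcal S$ be the set of all positive semidefinite matrices of the form
\begin{equation}\label{eq:S}
S=C^\top C+\sum_{q\in\mathcal I}\big(A_q^\top Y_q+Y_qA_q\big),\qquad Y_q\succeq0,\quad Y_qB_q=0 .
\end{equation}
We put $\cN=\bigcap_{S\in\mathcal S}\ker S$.
\end{defi}

The set $\mathcal S$ is convex and contains $C^\top C$.
Hence $\cN\subset\ker C$, and $\cN$ is the kernel of any element of $\mathcal S$ of maximal rank.
For $W\succeq0$ let
\[
\theta(W)=\inf\{\tr CXC^\top:\ X\succeq W,\ \cL_q(X)\preceq0\text{ for all }q\}.
\]

\begin{prop}\label{prop:dual}
Let Assumption~\ref{ass:q} hold.
Then $\theta(W)=0$ if and only if $\im W\subset\cN$.
Moreover, let $\Pi$ be the Euclidean orthogonal projector onto $\cN$.
For every $\delta>0$ there is $X$ with
\begin{equation}\label{eq:thin}
X\succ\Pi,\qquad \tr CXC^\top\le\delta^2,\qquad \cL_q(X)\prec0\quad(q\in\mathcal I).
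\end{equation}
\end{prop}

\begin{proof}
A large multiple of the matrix in Assumption~\ref{ass:q} is strictly feasible for the semidefinite program defining $\theta(W)$.
So there is no duality gap \cite{VanB96}.
With multipliers $S\succeq0$ and $\hat Y_q\succeq0$, the Lagrangian is
\[
\tr CXC^\top+\sum_q\tr\hat Y_q\cL_q(X)+\tr S(W-X).
\]
The matrices $Y_q=L_q^\top\hat Y_qL_q$ range over all $Y_q\succeq0$ with $Y_qB_q=0$.
The Lagrangian is bounded below in $X$ exactly when \eqref{eq:S} holds.
Thus $\theta(W)=\sup_{S\in\mathcal S}\tr SW$, which gives the first claim.
For the second, take a nearly optimal $X$ for $\theta(\Pi)=0$ and add a small multiple of the matrix in Assumption~\ref{ass:q}.
\end{proof}

A sufficient test without optimisation uses the joint Rosenbrock matrix
\[
R(s)=\begin{bmatrix}
sI-A_1&B_1&&\\ \vdots&&\ddots&\\ sI-A_N&&&B_N\\ C&0&\cdots&0
\end{bmatrix}.
\]
If $R(s)$ has full row rank for some $s$, its \emph{zeros} are the roots of the greatest common divisor of its maximal minors.
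Let $n_+$ be the number of zeros with positive real part, counted with multiplicity.
For monotonic tracking we shall also need the LMI
\begin{equation}\label{eq:mono}
X\succeq0,\qquad CX=0,\qquad \cL_q(X)\prec0\quad(q\in\mathcal I).
\end{equation}

\begin{prop}\label{prop:rank}\mbox{}
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:q} holds and $R(0)$ has full row rank, then $C\cE=\R^p$ and $\dim(\cE+\cN)\ge n-n_+$.
\item[(ii)] If $R(s)$ has full row rank whenever $\re s\ge0$, then Assumption~\ref{ass:q} holds, $C\cE=\R^p$ and $\cE+\cN=\R^n$.
\item[(iii)] If, in addition to the hypothesis of (ii), $\rk CB_q=p$ for all $q$, then \eqref{eq:mono} is feasible.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Surjectivity of $R(0)$ gives $C\cE=\R^p$, so $\cE+\ker C=\R^n$.
Take $S\in\mathcal S$ with kernel $\cN$ and apply Lemma~\ref{lem:pencil} to its matrices $Y_q$ and $\cU=\ker C$.
On $\ker C$ we have $x^\top Sx=(\Xi x)^\top(T+T^\top)\Xi x$.
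Hence the codimension of $\cN$ in $\ker C$ is $\rk(T+T^\top)$, which is at most $n_+$.

(ii), (iii) Let $\cU=\R^n$ in case (ii) and $\cU=\ker C$ in case (iii).
In both cases $\cU+\im B_q=\R^n$.
Suppose that no $X\succeq0$ with $\im X=\cU$ satisfies $\cL_q(X)\prec0$ for all $q$.
Lemma~\ref{lem:alt} then gives matrices $Y_q$, not all zero, to which Lemma~\ref{lem:pencil} applies.
Every eigenvalue of $T$ would be a zero of $R$ in the closed right half-plane.
So $T$ is empty, and $Y_q\cU=0$ for all $q$.
Together with $Y_qB_q=0$ this forces $Y_q=0$ for all $q$, a contradiction.
The remaining claims of (ii) follow from (i).
\end{proof}

\begin{remark}\label{rem:generic}
If $N(n-m)<n-p$, the hypotheses of (iii) hold for all data outside a proper algebraic set.
To see this, replace $sI-A_q$ in $R$ by $sI-\tau A_q$.
Loss of row rank at some complex $(s,\tau)\ne0$ is an algebraic condition on the data, by elimination over the projective line.
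Full row rank at $(1,0)$ implies $\rk CB_q=p$.
No rank is lost if all $A_q$ are the upper shift matrix, $C$ selects the last $p$ coordinates, and the $L_q$ select consecutive groups of the first $N(n-m)$ coordinates.
For $N=2$ the inequality reads $n+p<2m$, as in \cite{WHSR24}.
A similar count for stabilisation appears in \cite{HaiB11}.
\end{remark}

\section{Main Results: Shaping the tracking error}\label{sec:main}
Call a set $\cK\subset\R^n$ \emph{admissible} if it is nonempty and compact and $c_k\xi\ne0$ for all $\xi\in\cK$ and all $k$.

\begin{theorem}[Non-overshooting outputs]\label{thm:main}
Let $N,n,m,p$ be arbitrary and let Assumption~\ref{ass:q} hold.
Let $\xss\in\cE$ and $r=C\xss$.
For every admissible $\cK\subset\cE+\cN$ and every $\varepsilon\in(0,1)$ there are gains $F_q$, a rate $\nu>0$ and an open cone $\mathcal O\supset\cK$ with the following properties.
The closed loop is quadratically stable, and for all $x_0\in\xss+\mathcal O$, all switching signals, all $k$ and all $t\ge0$,
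\begin{equation}\label{eq:env}
1-\varepsilon\ \le\ \frac{e_k(t)}{\ee^{-\nu t}\,e_k(0)}\ \le\ 1+\varepsilon .
\end{equation}
In particular, Problem~\ref{prob:no} is solved with $\mathcal X_0=\xss+\mathcal O$.
The gains and the cone do not depend on $\xss$.
\end{theorem}

\begin{proof}
Choose a linear map $d:\cE+\cN\to\cN$ with $\xi-d(\xi)\in\cE$, and choose $b>0$ with $|d(\xi)|\le b$ on $\cK$.
Choose $\delta>0$ such that
\begin{equation}\label{eq:delta}
2\delta b<\varepsilon\,|c_k\xi|\qquad(\xi\in\cK,\ k=1,\dots,p).
\end{equation}
Take $X$ from \eqref{eq:thin} and carry out the construction of Section~\ref{sec:slow}.

For $d\in\cN$ we have $dd^\top\preceq|d|^2\Pi\preceq|d|^2X$, and hence $\|d\|\le|d|$.
Since $\|z\|$ is the distance from $\xi$ to $\cE$, it follows that $\|z\|\le\|d(\xi)\|\le b$ on $\cK$.
The splitting $\xi=\eta+z$ does not depend on $\nu$, and $\beta\to0$ as $\nu\to0$.
We may therefore fix $\nu\in(0,\gamma)$ with $\beta\|\eta\|\le b$ on $\cK$.
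Then $h\le b$ on $\cK$, and by \eqref{eq:delta} the open cone
\begin{equation}\label{eq:cone}
\mathcal O=\{\xi\in\R^n:\ 2\delta\,h(\xi)<\varepsilon\,|c_k\xi|\text{ for all }k\}
\end{equation}
contains $\cK$.

The Cauchy--Schwarz inequality gives $|c_kx|\le(c_kXc_k^\top)^{1/2}\|x\|\le\delta\|x\|$ for all $x$.
For $\xi(0)\in\mathcal O$, Proposition~\ref{prop:slow} now yields
\[
|e_k(t)-\ee^{-\nu t}e_k(0)|=\big|c_k\big(z(t)-\ee^{-\nu t}z(0)\big)\big|
\le2\delta\,\ee^{-\nu t}h(\xi(0))<\varepsilon\,\ee^{-\nu t}|e_k(0)| .
\]
This is \eqref{eq:env}.
Quadratic stability is part of Proposition~\ref{prop:slow}.
\end{proof}

\begin{cor}[Step response]\label{cor:iff}
Let $x_0\in\cE$, for instance $x_0=0$, and let $r_k\ne c_kx_0$ for all $k$.
Problem~\ref{prob:no} has a quadratically stable solution with $x_0$ in the interior of $\mathcal X_0$ if and only if Assumption~\ref{ass:q} holds and $r\in C\cE$.
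\end{cor}

\begin{proof}
Necessity was noted in Section~\ref{sec:problem}.
For sufficiency take $\cK=\{x_0-\xss\}\subset\cE$.
\end{proof}

\begin{cor}[Prescribed initial states]\label{cor:semi}
Suppose that $R(s)$ has full row rank whenever $\re s\ge0$.
Then, for every $r\in\R^p$, Problem~\ref{prob:no} can be solved with $\mathcal X_0$ containing any given compact subset of $\{x:c_kx\ne r_k\text{ for all }k\}$.
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:rank}(ii).
\end{proof}

\begin{remark}[Rate of convergence]\label{rem:rate}
The rate $\nu$ may be small.
Faster rates are obtained by shifting.
Replacing $A_q$ by $A_q+\mu_qI$, $\mu_q\ge0$, multiplies each solution of \eqref{eq:cl} by $\exp\int_0^t\mu_\sigma$.
Suppose that the shifted system satisfies Assumption~\ref{ass:q}.
Then Theorem~\ref{thm:main} holds with $\cE+\cN$ computed for the shifted system and with $\nu t+\int_0^t\mu_\sigma$ in place of $\nu t$; the point $\xss$ remains a steady state of \eqref{eq:sys}.
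In particular, Corollary~\ref{cor:semi} holds with rate at least $\mu\ge0$ if $R(s)$ has full row rank for $\re s\ge-\mu$.
\end{remark}

\begin{remark}[Comparison with \cite{WHSR24}]
The hypotheses of the main theorem of \cite{WHSR24} include $r\in C\cE$.
They also provide Hurwitz closed-loop matrices with a common real eigenbasis $V_0$, so Assumption~\ref{ass:q} holds with $X=V_0V_0^\top$.

They even allow arbitrarily fast rates in Remark~\ref{rem:rate}.
The eigenvectors in \cite{WHSR24} are taken from polynomial matrices $P_{(k)}(\lambda_1,\lambda_2)$, whose columns are assignable with eigenvalues $\lambda_1,\lambda_2$ and are annihilated by all $c_j$, $j\ne k$.
Linear independence persists for almost all eigenvalues, so every shifted system satisfies Assumption~\ref{ass:q}.
Also $c_kP_{(k)}\not\equiv0$ for $k\ge1$, because $c_k$ does not vanish on a basis.
Hence the shifted system has $C\cE=\R^p$ for almost all $(\mu_1,\mu_2)$.

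If $\cE+\cN=\R^n$, Theorem~\ref{thm:main} covers every admissible subset of the cone of \cite{WHSR24}, and every other admissible set as well.
Otherwise we claim no inclusion between the two cones.
Unlike \cite{WHSR24}, we do not assign the whole spectrum.
\end{remark}

The next theorem shows that rectification, even with complex or repeated eigenvalues, cannot improve on $\cE+\cN$ as long as the errors stay uniformly bounded.

\begin{theorem}[Maximality]\label{thm:max}
Let Assumption~\ref{ass:q} hold and let $C\cE=\R^p$.
Let $\mathcal W\supset\cE$ be a subspace and $\Gamma\ge1$.
Suppose that for every admissible $\cK\subset\mathcal W$ there are gains such that the $M_q$ are Hurwitz and commute, and $|e_k(t)|\le\Gamma|e_k(0)|$ for all $\xi(0)\in\cK$ and all $\sigma,k,t$.
Then $\mathcal W\subset\cE+\cN$.
\end{theorem}

\begin{proof}
We have $\mathcal W=\cE+(\mathcal W\cap\ker C)$.
Let $d\in\mathcal W\cap\ker C$ and choose $v\in\cE$ with $Cv=\one$.
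For $\alpha>0$ the set $\{v,v+\alpha d\}$ is admissible.
With the corresponding gains, linearity gives $|e(t)|\le2\Gamma\sqrt p/\alpha$ for $\xi(0)=d$ and all $\sigma$.
Lemma~\ref{lem:comm} and $\alpha\to\infty$ give $\theta(dd^\top)=0$.
By Proposition~\ref{prop:dual}, $d\in\cN$.
\end{proof}

For $N=1$ commutation is automatic, so $\cE+\cN$ is then maximal among all stabilising static linear feedbacks with such a bound.
We now show that the gains must in general depend on $\cK$: a single feedback for all initial states exists only in the monotonic case.

\begin{theorem}[Monotonic outputs]\label{thm:mono}
Let $r\in C\cE$ and let every subsystem be right invertible.
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Problem~\ref{prob:no} has a quadratically stable solution with $\mathcal X_0=\R^n$.
\item[(b)] Problem~\ref{prob:mono} has a quadratically stable solution.
\item[(c)] The LMI \eqref{eq:mono} is feasible.
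\end{enumerate}
Under (c), one can achieve $\dot e=\Lambda_\sigma e$ for any negative definite diagonal matrices $\Lambda_q$.
This implication does not use right invertibility.
\end{theorem}

\begin{proof}
Let the columns of $Z$ be a Euclidean orthonormal basis of $\ker C$.
The conditions $\rk CB_q=p$, $\ker C+\im B_q=\R^n$ and ``$L_qZ$ has full row rank'' are equivalent.
If some feedback transform of $A_q$ maps $Z$ to $Z\tilde A_q$, then
\begin{equation}\label{eq:restr}
\cL_q(ZX_0Z^\top)=L_qZ\,(\tilde A_qX_0+X_0\tilde A_q^\top)\,(L_qZ)^\top .
\end{equation}

Assume (a) or (b), and take $\sigma\equiv q$.
Then $e_k(t)e_k(0)\ge0$ for all initial states.
So the functional $c_k\ee^{tM_q}$ is nonnegative on $\{\xi:c_k\xi>0\}$ and is therefore a multiple of $c_k$.
Differentiation gives $CM_q=\Lambda_qC$ with $\Lambda_q$ diagonal; compare \cite{NTSF16}.
The closed-loop transfer matrix is $(sI-\Lambda_q)^{-1}CB_q$, so right invertibility gives $\rk CB_q=p$.
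Furthermore $M_qZ=Z\tilde A_q$ for some $\tilde A_q$.
If $P$ is the common Lyapunov matrix, then $X_0=(Z^\top PZ)^{-1}$ satisfies $\tilde A_qX_0+X_0\tilde A_q^\top\prec0$.
By \eqref{eq:restr}, $ZX_0Z^\top$ solves \eqref{eq:mono}.

Assume (c).
After adding a small multiple of $ZZ^\top$ we have $X=ZX_0Z^\top$ with $X_0\succ0$.
If $w^\top L_qZ=0$, then $w^\top\cL_q(X)w=0$ and so $w=0$.
Thus $\rk CB_q=p$, and there is $K_q$ with $C(A_q+B_qK_q)=\Lambda_qC$.
Then $(A_q+B_qK_q)Z=Z\tilde A_q$ for some $\tilde A_q$.
Let the columns of $\tilde B_q$ be a basis of $\ker L_qZ$, so that $Z\tilde B_q=B_qU_q$ for some $U_q$.
By \eqref{eq:restr} and Lemma~\ref{lem:finsler}, there are $\tilde K_q$ such that $X_0^{-1}$ is a strict Lyapunov matrix of all $\tilde A_q+\tilde B_q\tilde K_q$.
Put $F_q=K_q+U_q\tilde K_qZ^\top$.
In the coordinates $(Z^\top\xi,C\xi)$, the matrix $M_q$ is block upper triangular with diagonal blocks $\tilde A_q+\tilde B_q\tilde K_q$ and $\Lambda_q$.
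Hence $ZX_0^{-1}Z^\top+\rho C^\top C$ is a common Lyapunov matrix for large $\rho$.
Moreover $\dot e=\Lambda_\sigma e$, which gives (a) and (b).
\end{proof}

The proof of Theorem~\ref{thm:main} amounts to the following procedure.

\begin{alg}[Synthesis]\mbox{}

\noindent\emph{Inputs:} a system satisfying Assumption~\ref{ass:q}, $\xss\in\cE$, an admissible $\cK$ and $\varepsilon\in(0,1)$.

\noindent\emph{Outputs:} the law \eqref{eq:law} and the set $\mathcal X_0$.
\begin{enumerate}
\item Compute $\cE$ and $\cN$, and check that $\cK\subset\cE+\cN$. The subspace $\cN$ is not needed if $\cK\subset\cE$: then any $X$ from Assumption~\ref{ass:q}, scaled to $\tr CXC^\top\le\delta^2$, will do in Step~2.
\item Choose $b$ and $\delta$ as in \eqref{eq:delta}, and solve \eqref{eq:thin}.
\item Compute $K_q$, $\gamma$, $V$ and $U_q$. Choose $\nu\in(0,\gamma)$ with $\beta\|\eta\|\le b$ on $\cK$.
\item Return $F_q$ from \eqref{eq:F}, $G_q$ from \eqref{eq:law} and $\mathcal X_0=\xss+\mathcal O$ from \eqref{eq:cone}.
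\end{enumerate}
\end{alg}

\section{Examples}\label{sec:ex}

\subsection{Non-overshooting design with a single input}
For any $N$, any $n\ge2$ and any gains $a_{q,i}>0$, consider
\[
\dot x_i=a_{\sigma,i}\,x_{i+1}\quad(i<n),\qquad \dot x_n=u,\qquad y=x_1 .
\]
Here $\cE$ is the $x_1$-axis.
Let $Y_q\succeq0$ and $Y_qB_q=0$.
Suppose that the form $\tau x_1^2+2\sum_qx^\top Y_qA_qx$ is nonnegative on $\R^n$, where $\tau\in\{0,1\}$.
We claim that all $Y_q$ vanish.

Assume that they vanish outside their leading $j\times j$ blocks, as they do for $j=n-1$.
The form is then affine in $x_{j+1}$, so the coefficient of $x_{j+1}$ is zero.
In particular $\sum_qa_{q,j}(Y_q)_{jj}=0$.
Hence the $j$-th row and column of each $Y_q$ vanish, and induction proves the claim.

For $\tau=0$, Lemma~\ref{lem:alt} gives Assumption~\ref{ass:q}; quadratic stabilisability of such chains is known \cite{Wei90}.
For $\tau=1$ we get $\mathcal S=\{C^\top C\}$, so $\cE+\cN=\R^n$.
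Thus Theorem~\ref{thm:main} applies to every set
\[
\cK=\{\xi:\ b^{-1}\le|\xi_1|\le b,\ |\xi_i|\le b\text{ for }i\ge2\},\qquad b\ge1 .
\]
The rate can be made arbitrarily large.
For $\alpha\ge1$ put $D=\diag(1,\alpha,\dots,\alpha^{n-1})$.
The functions $D\xi(\alpha t)$ are the solutions for the gains $\alpha^nF_qD^{-1}$, and $D^{-1}\cK\subset\cK$.
So these gains achieve \eqref{eq:env} on $\cK$ with rate $\alpha\nu$.

Rectification fails for this system in general.
Let $n\ge3$ and $a_{q,1}=1$, and let the $a_{q,2}$ be not all equal.
A common closed-loop eigenvector $v$ has $v_1\ne0$, and its eigenvalue is $\lambda=v_2/v_1$ in every subsystem.
Then $a_{q,2}v_3=\lambda^2v_1$ for all $q$, which forces $\lambda=0$.
No stabilising feedback therefore assigns a common eigenvector.

\subsection{Monotonic design}
We revisit the system of \cite[Section~6.1]{WHSR24}, where $N=2$, $n=7$, $m=5$ and $p=3$.
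The design given there can make only one of the three outputs monotonic.
The kernel of $C$ has the coordinates $x_3,\dots,x_6$.
We may let $L_2$ select $x_5$ and $x_6$, and take
\[
L_1=\begin{bmatrix}0&0&-20&-2&0&5&10\\ 8/3&-5&0&3&1&-7&-5\end{bmatrix}.
\]
The matrix $R(s)$ has full row rank exactly when
\[
\begin{bmatrix}L_1(sI-A_1)\\L_2(sI-A_2)\end{bmatrix}Z=
\begin{bmatrix}
5-20s&-2s-8&2&5s-2\\ -7&3s+16&s-3&3-7s\\ 0&5&s&-3\\ 3&0&0&s
\end{bmatrix}
\]
is nonsingular.
Its determinant is $-2(30s^4+111s^3+158s^2+44s+36)$.
This polynomial is Hurwitz, because
\[
111\cdot158-30\cdot44=16218>0,\qquad 44\cdot16218-111^2\cdot36=270036>0 .
\]
Since the degree is four, each $L_qZ$ has full row rank, so $\rk CB_q=3$.
By Proposition~\ref{prop:rank} and Theorem~\ref{thm:mono}, all three outputs can be made monotonic from every initial state, for every reference and with arbitrary rates.

\subsection{Stabilisability is not sufficient}

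\begin{prop}\label{prop:counter}
There is a system \eqref{eq:sys} with $n=6$, $m=p=1$, $N=61$, right-invertible subsystems and $C\cE=\R$ that has the following properties.
It is GUAS for $u=0$.
For every law \eqref{eq:law} with a GUAS closed loop and every $x_0\ne\xss$, some switching signal makes $e$ change sign.
\end{prop}

\begin{proof}
Let $b_1,\dots,b_6$ be the canonical basis of $\R^6$.
Let $\mathcal F$ be the set of the $20$ row vectors with three entries $1$ and three entries $-1$.
Let $J$ be the $2\times2$ matrix of ones and $Q=\diag(J,2J,3J)$.
For $\epsilon>0$ take the $61$ matrices
\[
A_0=-Q-\epsilon I,\qquad A_{(j,\phi)}=b_j\phi-(1+\epsilon)I\quad(\phi\in\mathcal F,\ \phi b_j=1),
\]
together with $B_q=-A_q\one$ and $C=b_1^\top$.
For $u=0$ the $\ell^1$-norm of the state decays at least at rate $\epsilon$.
Also $\one\in\cE$, and every subsystem has static gain $1$.

We show for small $\epsilon$ that $C\xi\ge0$ cannot hold along all solutions starting from some $\xi_0\ne0$.
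By symmetry, both signs can then be reached from every nonzero state, and concatenating two signals proves the proposition.
Suppose the contrary for a sequence $\epsilon\to0$, with corresponding gains and initial states.
Let $\Omega$ be the closed convex hull of all points reached from $\xi_0$.
It is compact and invariant under each $\ee^{tM_q}$, $t\ge0$, and $C\ge0$ on $\Omega$.

The seminorm $[x]=\max_{\phi\in\mathcal F}\phi x$ vanishes exactly on $\Span\one$.
Since $M_0=A_0(I-\one F_0)$ is invertible, $F_0\one\ne1$, and so $M_0\one\notin\Span\one$.
Thus $\Omega\not\subset\Span\one$, and we may scale $\xi_0$ so that $\max_{x\in\Omega}[x]=1$.

In subsystem $(j,\phi)$ the input acts along $\one$.
Modulo $\one$, the solution from $x$ is therefore
\[
\ee^{-\epsilon t}\big(\ee^{-t}x+(1-\ee^{-t})(\phi x)\,b_j\big).
\]
For $t=\epsilon^{-1/2}$ and $x\in\Omega$, this differs from $(\phi x)b_j$ by $o(1)$ in the seminorm.
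Starting from a point with $\phi x=1$, we thus approach some $b_j$.
From $\pm b_j$ we approach both $b_l$ and $-b_l$ for any $l\ne j$.
Hence for each $g\in\{\pm b_1,\dots,\pm b_6\}$ there is $x_g\in\Omega$ with $[x_g-g]\to0$.

The point $x_g'=(I-M_0)^{-1}x_g=\int_0^\infty\ee^{-t}\ee^{tM_0}x_g\,dt$ lies in $\Omega$.
Put $w_g=(I-\one F_0)x_g'$.
Then $[w_g]\le1$ and $(I-A_0)w_g=x_g$ modulo $\one$.
So there are scalars $t_g$ with
\[
w_g=(I-A_0)^{-1}\big(g+t_g\one+o(1)\big).
\]
Now $(I-A_0)^{-1}\to H=(I+Q)^{-1}$, and $H\one=(\frac13,\frac13,\frac15,\frac15,\frac17,\frac17)^\top$.
As $[H\one]>0$, the $t_g$ are bounded, and every limit point $t$ satisfies $[Hg+tH\one]\le1$.

The vector $Hg$ has two nonzero entries.
They lie in one block, have opposite signs, and their absolute values sum to $1$.
Let $\phi$ carry these signs on that block, and let it equal $(1,1)$ and $(-1,-1)$ on the other two blocks, in either order.
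Then $\phi Hg=1$, and the two orders give nonzero values of $\phi H\one$ with opposite signs.
Therefore $t=0$ and $w_g\to Hg$.

For small $\epsilon$ the origin is thus interior to the convex hull of the twelve vectors $w_g$.
But the nonzero functional $C(I-\one F_0)^{-1}$ takes the values $Cx_g'\ge0$ on them, a contradiction.
\end{proof}

\section{Conclusion}
A quadratically stabilisable switched system can move between common steady states without overshoot by static linear feedback, provided that every output has to change.
The same construction handles compact sets of deviations with nonzero errors in $\cE+\cN$, which is the whole state space when the joint Rosenbrock matrix has full row rank in the closed right half-plane.
Neither common eigenvectors nor a bound on the number of subsystems is required.
We have not determined whether non-commuting designs can serve a larger subspace with a common quadratic Lyapunov function.
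We also do not know whether an example like that of Proposition~\ref{prop:counter} exists with two subsystems.

\section{Appendix}
Given $Y_q\succeq0$ with $Y_qB_q=0$, write $\omega(x)=\sum_qx^\top Y_qA_qx$.

\begin{lemma}\label{lem:alt}
Let $\cU\subset\R^n$ be a subspace.
Suppose that no $X\succeq0$ with $\im X=\cU$ satisfies $\cL_q(X)\prec0$ for all $q$.
Then there are $Y_q\succeq0$, not all zero, with $Y_qB_q=0$ and $\omega\ge0$ on $\cU$.
\end{lemma}

\begin{proof}
Strict inequalities survive small perturbations, so no $X\succeq0$ with $\im X\subset\cU$ satisfies them either.
Separate the convex cone of the tuples $(\cL_q(X))_q$ from the open cone of negative definite tuples.
This gives $\hat Y_q\succeq0$, not all zero, with $\sum_q\tr\hat Y_q\cL_q(X)\ge0$ for all these $X$.
Take $X=xx^\top$ and $Y_q=L_q^\top\hat Y_qL_q$.
\end{proof}

\begin{lemma}\label{lem:pencil}
Let $\cU$ be $\R^n$ or $\ker C$, let $\omega\ge0$ on $\cU$, and let $R(s)$ have full row rank for some $s$.
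Then there are $\ell\ge0$, a surjective linear map $\Xi:\cU\to\R^\ell$ and $T\in\R^{\ell\times\ell}$ such that
\[
\omega(x)=(\Xi x)^\top T\,\Xi x\quad(x\in\cU),\qquad T+T^\top\succeq0 .
\]
All eigenvalues of $T$ are zeros of $R$ with nonnegative real part, and $\rk(T+T^\top)\le n_+$.
If $\ell=0$, then $Y_q\cU=0$ for all $q$.
\end{lemma}

\begin{proof}
Write $Y_q=D_q^\top D_q$ with $D_q$ of full row rank, so that $D_qB_q=0$.
Let $E$ and $H$ be the stacks of the matrices $D_q$ and $D_qA_q$, respectively.
Then $\omega(x)=(Ex)^\top Hx$.
Let the $\ell$ columns of $O$ be an orthonormal basis of $E\cU$, and put $\Xi=O^\top E$.
The last claim is now clear.

Let $x,x'\in\cU$ with $Ex=0$.
Then $(Ex')^\top H(x'+tx)\ge0$ for all real $t$, so $(Ex')^\top Hx=0$.
Hence $O^\top H$ vanishes on $\cU\cap\ker\Xi$, and $O^\top H=T\Xi$ on $\cU$ for some $T$.
This gives the formula for $\omega$ and $T+T^\top\succeq0$.
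In particular the eigenvalues of $T$ have nonnegative real part.

We have $O^\top H-TO^\top E=\Delta C$ for some $\Delta$, with $\Delta=0$ if $\cU=\R^n$.
The constant matrix $\Theta=[\,O^\top\diag(D_1,\dots,D_N)\ \ \Delta\,]$ has full row rank, and
\[
\Theta R(s)=(sI-T)\,[\,O^\top E\ \ 0\,].
\]
Completing $\Theta$ to an invertible matrix shows that $\det(sI-T)$ divides every maximal minor of $R(s)$.

Finally, consider the real invariant subspace of $T$ that belongs to its eigenvalues on the imaginary axis.
There $T$ has trace zero.
So the nonnegative form $w^\top Tw$ vanishes on this subspace, which therefore lies in $\ker(T+T^\top)$.
Its codimension is at most $n_+$.
\end{proof}

The last lemma uses two classical facts.
By John's theorem \cite{Joh48}, every norm on $\R^\ell$ is within a factor $\sqrt\ell$ of a Euclidean norm.
By the Kreiss matrix theorem \cite{Kre59}, for given $\ell$ and $K$ there is $K'$ with the following property: if $T\in\R^{\ell\times\ell}$ and $|\ee^{tT}|\le K$ for all $t\ge0$, then $T^\top P+PT\preceq0$ for some $P$ with $I/K'\preceq P\preceq K'I$.
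Together they give a constant $\kappa_n$ such that every contraction semigroup on a real normed space of dimension at most $n$ is also contractive for a Euclidean norm $|\cdot|_*$ with
\begin{equation}\label{eq:kreiss}
\|a\|\le|a|_*\le\kappa_n\|a\| .
\end{equation}

\begin{lemma}\label{lem:comm}
Let the matrices $M_q=A_q+B_qF_q$ be Hurwitz and commute.
Suppose that $|C\xi(t)|\le\rho$ for $\xi(0)=d$, all $t\ge0$ and all $\sigma$.
Then $\theta(dd^\top)\le(n\kappa_n^2)^N\rho^2$.
\end{lemma}

\begin{proof}
The transition matrices are $\Phi(\tau)=\exp(\sum_q\tau_qM_q)$, $\tau\in[0,\infty)^N$, and they are bounded.
For $\epsilon>0$ define the norm
\[
\|x\|_\epsilon=\sup_\tau\big(|C\Phi(\tau)x|+\epsilon|\Phi(\tau)x|\big).
\]
Each $\ee^{tM_q}$, $t\ge0$, is a contraction for this norm, and $|Cx|\le\|x\|_\epsilon$.

Let $\mathcal A_q$ be the algebra of polynomials in $M_q$, with the induced operator norm.
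Its dimension is at most $n$, and multiplication by $\ee^{tM_q}$ is a contraction semigroup on it.
Equip $\mathcal A_q$ with a Euclidean norm as in \eqref{eq:kreiss}.
On the Euclidean tensor product define the linear map
\[
\Psi:\mathcal A_1\otimes\dots\otimes\mathcal A_N\to\R^n,\qquad
\Psi(a_1\otimes\dots\otimes a_N)=a_1\cdots a_Nd,
\]
and put $X=\kappa_n^{2N}\Psi\Psi^\top$.

By commutativity, $\ee^{tM_q}\Psi=\Psi T_q(t)$ with a contraction $T_q(t)$.
Hence $\ee^{tM_q}X\ee^{tM_q^\top}\preceq X$.
Differentiating at $t=0$ and using $L_qB_q=0$ gives $\cL_q(X)\preceq0$.
Next, $d$ is the image of $I\otimes\dots\otimes I$, whose norm is at most $\kappa_n^N$.
Hence $dd^\top\preceq X$.

The elements of an orthonormal basis of $\mathcal A_q$ have operator norm at most $1$.
So $C\Psi$ maps each of the at most $n^N$ product basis vectors to a vector of length at most $\|d\|_\epsilon$.
It follows that $\tr CXC^\top\le(n\kappa_n^2)^N\|d\|_\epsilon^2$.
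Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
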